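\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]

\newcommand{\sd}{\widehat{\partial}}
\newcommand{\Rbar}{\overline{\mathbb{R}}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gph}{graph}

\makeatletter
\renewcommand\@biblabel[1]{#1.}
\makeatother

\begin{document}

\title{\bf A Short Proof of Two Characterizations of\\
Nonsmooth Robustly Quasiconvex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\noindent{\bf Abstract} The two Fr\'echet subdifferential criteria of Bui,
Khanh and Tran for robust quasiconvexity in Asplund spaces are derived from the
approximate mean value theorem by one cycle of three short implications.

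\medskip
\noindent{\bf Keywords} Robust quasiconvexity, Fr\'echet subdifferential,
difference quotient, Asplund space

\medskip
\noindent{\bf Mathematics Subject Classification} 26B25, 47H05, 49J52
\end{quote}

\section{Introduction}

Many convexity properties of a lower semicontinuous function can be read off
from its subgradients; see \cite{CJT,Mor} for convexity and
\cite{ACL94,ACL95,Luc} for quasiconvexity. For robust quasiconvexity, Barron,
Goebel and Jensen \cite[Proposition~5.3]{BGJ} gave a finite dimensional
criterion involving both values and subgradients. Bui, Khanh and Tran pointed
out that its proof needs continuity at one step, and proved the criterion for
all proper lower semicontinuous functions on Asplund spaces
\cite[Theorem~3.1]{BKT}. They also found a second criterion, involving
subgradients only \cite[Theorem~3.2]{BKT}. Their proofs, the only ones we know
in this generality, compare each criterion separately with the definition. The
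hard part is the sufficiency of the first criterion. There the function is
first shown to be quasiconvex, three lemmas on its behavior along segments then
produce a special triple of points, and a second linear perturbation leads to a
contradiction.

The purpose of this note is to prove both theorems more simply, under the same
hypotheses. We show directly that the first criterion implies the second, by
minimizing a difference quotient over a segment. This step needs no prior
knowledge that the function is quasiconvex, and it replaces the three lemmas
and the second perturbation. Two known short arguments, both written out in
full, then close a cycle of implications. Section~2 contains the definitions
and the approximate mean value theorem, which is the only result we quote apart
from the Hahn--Banach theorem. The proof is given in Section~3.

\section{Preliminaries}

Throughout, $X$ is a real Banach space with dual $X^*$, and
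$\Rbar:=\mathbb{R}\cup\{+\infty\}$. The space $X$ is Asplund when all its
separable subspaces have separable duals. For distinct $a,b\in X$, we write
$[a,b]$ for the segment joining them, and reverse a bracket to exclude an
endpoint. A function $\varphi:X\to\Rbar$ is proper when
$\dom\varphi:=\{x:\varphi(x)<+\infty\}$ is nonempty. Its Fr\'echet
subdifferential at $x\in\dom\varphi$ is
\[
\sd\varphi(x):=\left\{x^*\in X^*:\ \liminf_{z\to x}
\frac{\varphi(z)-\varphi(x)-\langle x^*,z-x\rangle}{\|z-x\|}\ge0\right\},
\]
and $\sd\varphi(x):=\emptyset$ for $x\notin\dom\varphi$. The set of pairs
$(x,x^*)$ with $x^*\in\sd\varphi(x)$ is denoted by $\gph\sd\varphi$. For
$v^*\in X^*$, put $\varphi_{v^*}:=\varphi+\langle v^*,\cdot\rangle$. The
definition gives at once $\sd\varphi_{v^*}(x)=\sd\varphi(x)+v^*$ and
\begin{equation}\label{dir}
\langle x^*,y-x\rangle\le
\liminf_{t\downarrow0}\frac{\varphi(x+t(y-x))-\varphi(x)}{t}
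\qquad\text{for }x^*\in\sd\varphi(x),\ y\in X.
\end{equation}

\begin{Definition}
Let $\alpha\ge0$. We call $\varphi:X\to\Rbar$
\begin{enumerate}
\item \textbf{quasiconvex} if $\varphi(v)\le\max\{\varphi(u),\varphi(w)\}$
whenever $v\in{]u,w[}$;
\item \textbf{$\alpha$-robustly quasiconvex} if $\varphi_{v^*}$ is quasiconvex
whenever $\|v^*\|\le\alpha$.
\end{enumerate}
\end{Definition}

The second notion goes back to Phu and An \cite{PhuAn}. It is studied further
in \cite{BGJsiam}, and a counterpart for maps is treated in \cite{An}. One
usually takes $\alpha>0$. We also allow $\alpha=0$, which is ordinary
quasiconvexity, since the proof covers it without change.

Our tool is Zagrodny's approximate mean value theorem \cite{Zag}. The following
statement is part of its version for Asplund spaces \cite[Theorem~3.49]{Mor},
on which \cite{BKT} also relies.

\begin{Theorem}\label{mvt}
Let $g:X\to\Rbar$ be lower semicontinuous on an Asplund space $X$, let
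$a,b\in\dom g$ be distinct, and put $\rho:=(g(b)-g(a))/\|b-a\|$. Then there
exist $c\in{[a,b[}$ and $(z_k,z_k^*)\in\gph\sd g$ such that $z_k\to c$ and
\begin{equation}\label{mv}
\liminf_{k\to\infty}\langle z_k^*,b-z_k\rangle\ge\rho\|b-c\|,
\qquad
\liminf_{k\to\infty}\langle z_k^*,b-a\rangle\ge\rho\|b-a\|.
\end{equation}
\end{Theorem}

It is convenient to merge these two inequalities and to allow an infinite value
at $b$. The deduction is standard. For $r=0$ it gives the three-points lemma of
Aussel, Corvellec and Lassonde; compare \cite[Lemma~3.1]{ACL95} and
\cite[Lemma~2.1]{BKT}.

\begin{Lemma}\label{ray}
Let $f:X\to\Rbar$ be lower semicontinuous on an Asplund space $X$. Suppose that
$a\in\dom f$, $p\in X\setminus\{a\}$, $b\in{]a,p[}$ and $r\in\mathbb{R}$ satisfy
$f(b)-f(a)>r\|b-a\|$. Then there exist $c\in{[a,b[}$ and
$(z_k,z_k^*)\in\gph\sd f$ such that $z_k\to c$ and
\[
\liminf_{k\to\infty}\langle z_k^*,p-z_k\rangle>r\|p-c\|.
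\]
\end{Lemma}

\begin{proof}
Choose a real $\rho>r$ with $f(a)+\rho\|b-a\|\le f(b)$. Put
$g(b):=f(a)+\rho\|b-a\|$ and $g:=f$ elsewhere. Lowering a single value
preserves lower semicontinuity, so Theorem~\ref{mvt} provides $c$ and
$(z_k,z_k^*)$ for $g$. As $c\ne b$, we may assume that $z_k\neq b$ for all $k$.
Then $f=g$ near $z_k$, and so $z_k^*\in\sd f(z_k)$. Writing $p=b+t(b-a)$ with
$t>0$, we get from \eqref{mv}
\[
\liminf_{k\to\infty}\langle z_k^*,p-z_k\rangle
\ge\rho\bigl(\|b-c\|+t\|b-a\|\bigr)=\rho\|p-c\|>r\|p-c\|.\qedhere
\]
\end{proof}

\section{Characterizations of Robust Quasiconvexity}

For $\alpha>0$, the next theorem consists of Theorems~3.1 and~3.2 of
\cite{BKT}. Our contribution is the proof of (b)$\Rightarrow$(c). The proof of
(a)$\Rightarrow$(b) is the Hahn--Banach argument of \cite{BKT} with its two
cases merged. The proof of (c)$\Rightarrow$(a) is the argument of
\cite[Theorem~4.1]{ACL94}, applied to $\varphi_{v^*}$ as in \cite{BKT}.

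\begin{Theorem}\label{main}
Let $X$ be a Banach space, let $\varphi:X\to\Rbar$ be proper and lower
semicontinuous, and let $\alpha\ge0$. Among the statements below, {\rm(a)}
implies {\rm(b)}. If $X$ is Asplund, all three are equivalent.
\begin{itemize}
\item[\rm(a)] $\varphi$ is $\alpha$-robustly quasiconvex.
\item[\rm(b)] For all $(x,x^*)\in\gph\sd\varphi$ and $y\in X$,
\[
\varphi(y)\le\varphi(x)\ \Longrightarrow\
\langle x^*,y-x\rangle\le-\min\{\alpha\|y-x\|,\ \varphi(x)-\varphi(y)\}.
\]
\item[\rm(c)] For all $(x,x^*),(y,y^*)\in\gph\sd\varphi$,
\[
\min\{\langle x^*,y-x\rangle,\langle y^*,x-y\rangle\}>-\alpha\|y-x\|
\ \Longrightarrow\ \langle x^*-y^*,x-y\rangle\ge0.
\]
\end{itemize}
\end{Theorem}

\begin{proof}
(a)$\Rightarrow$(b) Let $x^*\in\sd\varphi(x)$ and $\varphi(y)\le\varphi(x)$. We
may assume $y\ne x$. Put
\[
r:=\min\left\{\alpha,\frac{\varphi(x)-\varphi(y)}{\|y-x\|}\right\}\in[0,\alpha],
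\]
and use the Hahn--Banach theorem to choose $v^*$ with $\|v^*\|=r$ and
$\langle v^*,y-x\rangle=r\|y-x\|$. Then $\varphi_{v^*}$ is quasiconvex and
$\varphi_{v^*}(y)\le\varphi_{v^*}(x)$. Hence
$\varphi(x+t(y-x))-\varphi(x)\le-tr\|y-x\|$ for $0<t<1$, and \eqref{dir} gives
$\langle x^*,y-x\rangle\le-r\|y-x\|$, as required.

\medskip
For the rest of the proof, $X$ is Asplund.

\medskip\noindent
(b)$\Rightarrow$(c) Suppose that $(x,x^*),(y,y^*)\in\gph\sd\varphi$ satisfy the
premise of (c), but $\langle x^*-y^*,x-y\rangle<0$. Then $x\ne y$, and by
symmetry we may assume $\varphi(x)\le\varphi(y)$. The difference quotient
\[
s(z):=\frac{\varphi(z)-\varphi(x)}{\|z-x\|}
\]
is lower semicontinuous on $X\setminus\{x\}$. For $z\neq x$, statement (b)
gives
\begin{equation}\label{slope}
\langle z^*,x-z\rangle\le-\min\{\alpha,s(z)\}\,\|x-z\|
\qquad\text{if } s(z)\ge0\text{ and } z^*\in\sd\varphi(z).
\end{equation}
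Apply this to $(y,y^*)$. Since $\langle y^*,x-y\rangle>-\alpha\|x-y\|$, we
obtain $s(y)<\alpha$ and
\begin{equation}\label{start}
\langle x^*,y-x\rangle>\langle y^*,y-x\rangle\ge s(y)\|y-x\|\ge0.
\end{equation}
Every $z\in{]x,y]}$ therefore satisfies $\langle x^*,z-x\rangle>0$, which by
(b) forces $s(z)>0$. Also, by \eqref{dir} and \eqref{start}, there is
$b\in{]x,y[}$ with $s(b)>s(y)$.

Let $a$ minimize $s$ on the compact segment $[b,y]$, and put $m:=s(a)$. Then
\[
0<m\le s(y)<\min\{\alpha,s(b)\}.
\]
In particular $a\in\dom\varphi$ and $a\ne b$, so $b\in{]a,x[}$ and
\[
\varphi(b)-\varphi(a)>m\|b-x\|-m\|a-x\|=-m\|b-a\|.
\]
Lemma~\ref{ray}, with $f=\varphi$, $p=x$ and $r=-m$, yields
$(z_k,z_k^*)\in\gph\sd\varphi$ such that $z_k\to c\in[b,y]$ and
\[
\liminf_{k\to\infty}\langle z_k^*,x-z_k\rangle>-m\|x-c\|.
\]
But $\liminf_k s(z_k)\ge s(c)\ge m>0$, so \eqref{slope} applies to
$(z_k,z_k^*)$ for large $k$. As $\alpha>m$, it gives
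\[
\limsup_{k\to\infty}\langle z_k^*,x-z_k\rangle\le-m\|x-c\|,
\]
a contradiction.

\medskip\noindent
(c)$\Rightarrow$(a) Let $\|v^*\|\le\alpha$ and $f:=\varphi_{v^*}$. Suppose that
$f(v)>\max\{f(u),f(w)\}$ for some $u,w\in X$ and $v\in{]u,w[}$.
Lemma~\ref{ray}, with $(a,b,p)=(u,v,w)$ and $r=0$, yields
$(x_k,x_k^*)\in\gph\sd f$ such that $x_k\to c\in{[u,v[}$ and
$\langle x_k^*,w-x_k\rangle>0$ for large $k$. Write $v=(1-t)c+tw$ with $0<t<1$.
The points $v_k:=(1-t)x_k+tw$ tend to $v$, so $f(v_k)>f(w)$ for large $k$ by
lower semicontinuity. Fix $k$ for which both inequalities hold, and put
$(x,x^*):=(x_k,x_k^*)$. Note that $x\ne w$.

Now Lemma~\ref{ray}, with $(a,b,p)=(w,v_k,x)$ and $r=0$, yields
$(y_j,y_j^*)\in\gph\sd f$ such that $y_j\to d\in{[w,v_k[}$ and
$\langle y_j^*,x-y_j\rangle>0$ for large $j$. Since $d-x$ is a positive
multiple of $w-x$, we have $\langle x^*,d-x\rangle>0$. Thus, for a large $j$,
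the pair $(y,y^*):=(y_j,y_j^*)$ satisfies
\begin{equation}\label{both}
\langle x^*,y-x\rangle>0\qquad\text{and}\qquad\langle y^*,x-y\rangle>0.
\end{equation}
Because $\|v^*\|\le\alpha$, the pairs $(x,x^*-v^*)$ and $(y,y^*-v^*)$ of
$\gph\sd\varphi$ then satisfy the premise of (c). Hence
$\langle x^*-y^*,x-y\rangle\ge0$, which contradicts the sum of the inequalities
\eqref{both}.
\end{proof}

\begin{Remark}
The only extremum taken in the proof of (b)$\Rightarrow$(c) is the minimum of a
lower semicontinuous function on a compact set. This is why no continuity of
$\varphi$ along segments has to be established, and why Lemmas~3.1--3.3 of
\cite{BKT} are not needed. The strict inequality $m>0$ keeps (b) applicable at
the points $z_k$, which may lie off the segment.
\end{Remark}

\begin{Remark}
For $\alpha=0$, the premise of (c) is incompatible with its conclusion. So (c)
then says that $\min\{\langle x^*,y-x\rangle,\langle y^*,x-y\rangle\}\le0$ for
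all pairs in $\gph\sd\varphi$, that is, $\sd\varphi$ is quasimonotone. The
characterization of quasiconvexity in \cite[Theorem~2.2]{BKT}, which is an
ingredient of both proofs there, is thus a special case of Theorem~\ref{main}.
\end{Remark}

\begin{Remark}
Comparing difference quotients along a ray is classical for convex functions,
and such quotients already appear in the work of Phu and An \cite{PhuAn}.
Recently, Matos Ascona et al.\ \cite[Theorems~9 and~14]{Matos} deduced the
monotonicity of a similar quotient from a subgradient inequality, in order to
characterize quasar-convex functions. Their base point is a global minimizer.
Our base point $x$ need not be one, and the positivity of $s$ on ${]x,y]}$
comes from the subgradient $x^*$ instead.
\end{Remark}

\section{Conclusions}

Both criteria of \cite{BKT} follow from the approximate mean value theorem
through the cycle (a)$\Rightarrow$(b)$\Rightarrow$(c)$\Rightarrow$(a). The
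middle implication takes one minimization and one application of that theorem.
It replaces the longest argument of \cite{BKT}, together with its three
preparatory lemmas, and removes the need for a separate proof that the second
criterion is necessary.

\end{document}
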